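# Confidence Intervals Using Turing's Estimator: Normality, Finite-Sample Validity, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Turing's estimator of the $r$th occupancy probability under an arbitrary distribution, which may change with the sample size $n$. We prove a Berry–Esseen bound and a necessary and sufficient condition for asymptotic normality of the studentized error, both without side conditions. This gives the exact range of normality for the geometric and discrete uniform distributions. We then construct a confidence interval (CI) that is valid for every distribution in finite samples. It has the same asymptotic width as the normal interval whenever normality holds and the standard deviation of $n$ times the error is at least of order $\sqrt{\log n}/(\log\log n)^{3/2}$. We show that no uniformly valid CI has this property with a threshold of smaller order.

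**Keywords:** Turing's estimator, missing mass, Berry–Esseen bound, confidence intervals, adaptation

## 1 Introduction

The $r$th occupancy probability is the chance that the next observation is a letter seen exactly $r$ times so far. Chang, Grabchak and Zhang (2025), henceforth CGZ, compared the CIs for this quantity that are based on Turing's estimator. Their main theoretical result is asymptotic normality for geometric distributions whose scale satisfies $a_n\to\infty$ and $a_n/n\to0$. They also treated uniform distributions on $\lfloor n^\gamma\rfloor$ letters, leaving two cases open. In their simulations, asymptotic CIs were short but could undercover, while CIs from concentration inequalities were much wider.

We have three goals. The first is to characterize asymptotic normality for all $r$ and all sequences of distributions, and to bound the error of the normal approximation. For the geometric distribution, the exact condition turns out to be $a_n\to\infty$ and $a_n=o(n^{1+1/\max\{r,1\}})$. The second is to construct one CI that has both a finite-sample guarantee and the asymptotic width of the normal interval. The third is to find the exact threshold below which these two requirements conflict.

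Section 2 reviews earlier work, and Section 3 states the main results. Section 4 applies them to the three families studied by CGZ. Section 5 discusses limitations. Appendix A lists the standard facts that we use, and Appendix B contains the proofs.

## 2 Literature Review

The estimator was published by Good (1953). For $r=0$, Esty (1983) proved asymptotic normality. Zhang and Zhang (2009) found a necessary and sufficient condition under deterministic normalization, assuming that the expected fraction of singletons stays away from one. Their examples include exponentially decaying probabilities with scale $O(n)$. Chang and Grabchak (2023) treated general $r$. Their theorem, as summarized in Appendix A of CGZ, assumes that the variance of $n$ times the error tends to infinity and is $o(n)$. Theorem 1 removes these restrictions.

Mirakhmedov (2026) gives Berry–Esseen bounds for general sums of functions of urn frequencies, with the same variance correction that we use. These offer another route to normality for regular arrays such as the uniform. They involve untruncated third moments and further terms that depend on the allocation scheme. As his Remark 3.2 notes, they do not apply to a fixed distribution.

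Finite-sample CIs begin with McAllester and Schapire (2000). For $r=0$, intervals with data-dependent widths are given by Ben-Hamou, Boucheron and Ohannessian (2017) under Poisson sampling, and by Favaro and Naulet (2024) for a fixed sample size. The latter scale with the square root of the number of distinct letters observed, which can be of larger order than the standard deviation. For $r\ge1$, Painsky (2022) gives intervals with width of order $n^{-1/2}$. These constructions do not attain the normal width. For the mean of a bounded variable, Romano and Wolf (2000) showed that finite-sample validity and the normal width are compatible. Low (1997) showed that uniform validity can prevent adaptation in nonparametric problems.

Our proofs borrow several ideas. We turn the extra observation of Robbins (1968) into an approximate zero-bias coupling (Goldstein and Reinert, 1997). Our CI uses an alternating series of occupancy counts, in the manner of Good and Toulmin (1956). The lower bound uses Poisson mixtures with matching moments, as in Wu and Yang (2016).

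## 3 Confidence Intervals for Occupancy Probabilities

Fix an integer $r\ge0$ and let $n\ge r+3$. Let $X_1,\dots,X_n$ be a random sample from $\mathcal P=\{p_\ell\}$ on a countably infinite alphabet, where some $p_\ell$ may vanish. Write $y_\ell$ for the count of letter $\ell$, and set
$$
N_j=\sum_\ell1_{[y_\ell=j]},\qquad \pi=\sum_\ell p_\ell1_{[y_\ell=r]},\qquad T=\frac{(r+1)N_{r+1}}n,\qquad W=n(T-\pi).
$$
We suppress the dependence on $n$. In limit statements $\mathcal P$ may depend on $n$, and $n$ may run through any infinite set of integers. Unless stated otherwise, $C$ and the constants implied by $\asymp$ depend only on $r$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

Let $\lambda_\ell=np_\ell$ and $q_j(\lambda)=e^{-\lambda}\lambda^j/j!$, with $q_{-1}=0$. Define
$$
m_j=\sum_\ell q_j(\lambda_\ell),\qquad \beta=\sum_\ell p_\ell q_r(\lambda_\ell)=\frac{(r+1)m_{r+1}}n,\qquad Q=\sum_\ell\lambda_\ell^2q_r(\lambda_\ell)=(r+1)(r+2)m_{r+2}.
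$$
CGZ work with $s^2=(r+1)n\beta+Q$ and its estimator $\hat s^2=(r+1)^2N_{r+1}+(r+1)(r+2)N_{r+2}$. To cover all regimes, we use
$$
\sigma^2=s^2-n\beta^2=n\beta(1-\beta)+rn\beta+Q,\qquad \hat\sigma^2=\hat s^2-nT^2. \tag{1}
$$
For $r=0$ this is Esty's normalization. We set $W/\hat\sigma=0$ when $\hat\sigma=0$. Finally, let
$$
\Lambda(\epsilon)=\frac1{\sigma^2}\sum_\ell\lambda_\ell^2q_r(\lambda_\ell)1_{[\lambda_\ell\ge\epsilon\sigma]},\qquad L=\int_0^1\Lambda(\epsilon)\,d\epsilon,\qquad \rho=\frac1\sigma+\int_0^1\sqrt{\Lambda(\epsilon)}\,d\epsilon .
$$
Since $\Lambda$ is nonincreasing and at most one, $\Lambda(1)\le L\le\rho\le\sigma^{-1}+\sqrt L$. Moreover, $\rho\to0$ if and only if
$$
\sigma\to\infty\quad\text{and}\quad\Lambda(\epsilon)\to0\ \text{ for every }\epsilon>0. \tag{N}
$$

**Theorem 1.**

1. *For every $n$ and $\mathcal P$,*
$$\sup_x|P(W/\sigma\le x)-\Phi(x)|\le C\rho.$$
2. *We have $W/\hat\sigma\xrightarrow{d}N(0,1)$ if and only if* (N) *holds. In that case $\hat\sigma/\sigma$, $\hat s/s$ and $T/\pi$ all tend to one in probability.*

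Note that $1-\sigma^2/s^2\le\beta\le s^2/n$. So when $s^2/n\to0$, we recover the limit theorems behind the Normal CI and the Normal Ratio CI of CGZ.

Now fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. Under (N), the interval $T\pm z\hat\sigma/n$ has limiting coverage $1-\alpha$. Let $\mathcal I_n$ be any closed interval computed from the sample, and let $|\mathcal I_n|$ be its width. We say that $\mathcal I_n$ *attains the normal width* along a sequence of distributions if $n|\mathcal I_n|/\sigma\le2z+o_P(1)$. We call it *honest* if
$$
\liminf_{n\to\infty}\ \inf_{\mathcal P}P(\pi\in\mathcal I_n)\ge1-\alpha .
$$
Section 4 shows that the 95% Normal and Heuristic CIs of CGZ are not honest. To correct this, we estimate an upper bound on $L$ and widen the interval accordingly. Let
$$
v=\hat\sigma+2,\qquad \hat h=\max\Big\{v,\ \frac{8\sqrt{\log n}}{(\log v)^{3/2}}\Big\},\qquad \hat G(h)=\sum_{j\ge1}\frac{(-1)^{j-1}(r+2+j)!}{r!\,(2j+1)!\,h^j}N_{r+2+j},
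$$
$$
\hat L=\min\Big\{1,\ \ \frac{N_{r+3}}{v^3}+v^{-1/4},\ \ \frac{\hat h}v\Big(\frac{|\hat G(\hat h)|}{v^2}+v^{-1/4}\Big)\Big\}. \tag{2}
$$
For a constant $A>0$, the **Certified CI** is
$$
\mathcal I_n^*=\Big[T-\big(z+A\hat L^{1/2}\big)\frac vn,\ \ T+\big(z+A\hat L^{1/2}\big)\frac vn\Big].
$$
It may be truncated to $[0,1]$ without changing its coverage. The threshold in the next two theorems is
$$
t_n=\frac{\sqrt{\log n}}{(\log\log n)^{3/2}}.
$$

**Theorem 2.** *There is a constant $A=A(r,\alpha)$ for which the following hold.*

1. *For every $n$ and $\mathcal P$, we have $P(\pi\in\mathcal I_n^*)\ge1-\alpha$ and $E|\mathcal I_n^*|\le C(z+A)(\sigma+1)/n$.*
2. *Suppose that* (N) *holds and that either $\liminf\sigma/t_n>0$ or $m_{r+3}/\sigma^3\to0$. Then $n|\mathcal I_n^*|/\sigma\to2z$ in probability.*

The lower bound applies to all intervals, whether or not they are centered at $T$.

**Theorem 3.** *Let $b_n>0$ satisfy $\liminf b_n/t_n=0$, and let $\mathcal I_n$ be honest. Put $\kappa=2z$. There are $\epsilon>0$ and a sequence of distributions satisfying* (N), *$s^2/n\to0$ and $\sigma\ge b_n$, along which*
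$$
P\big(n|\mathcal I_n|>(\kappa+\epsilon)\sigma\big)\ge\epsilon .
$$
*If $\alpha\le1/2$, the same holds for every positive $\kappa<(-\log(1-\alpha))^{-1/2}$.*

**Corollary.** *There is an honest CI that attains the normal width along every sequence satisfying* (N) *and $\sigma\ge b_n$ if and only if $\liminf b_n/t_n>0$.*

For $\alpha=0.01$, Theorem 3 allows $\kappa=9.97$, while $2z\approx5.15$. As $\alpha\to0$, the lower bound has order $\alpha^{-1/2}$. This order is exact: by Lemma 2 below and Chebyshev's inequality, the radius $C\alpha^{-1/2}(\hat\sigma+C\alpha^{-1/2})/n$ always gives coverage at least $1-\alpha$.

## 4 Examples

Write $\bar r=\max\{r,1\}$. We have $\Lambda(\epsilon)\le Cm_{r+5}/(\epsilon^3\sigma^5)$ and $m_{r+3}\le C(m_{r+2}+m_{r+5})$. Therefore
$$
m_{r+5}=O(\sigma^2)\quad\text{implies}\quad\rho=O(1/\sigma)\ \text{ and }\ m_{r+3}=O(\sigma^2). \tag{3}
$$

### Discrete Uniform Distribution

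For $K$ equally likely letters, put $\lambda=n/K$. Then $\sigma^2=nq_r(\lambda)(r+1+\lambda-q_r(\lambda))$.

**Proposition 1.** *We have $\rho\le(1+\lambda)/\sigma$. Further, $W/\hat\sigma\xrightarrow{d}N(0,1)$ if and only if $\sigma/(1+\lambda)\to\infty$, and then $\mathcal I_n^*$ attains the normal width. For $K=\lfloor n^\gamma\rfloor$, this happens exactly when $1\le\gamma<1+1/\bar r$.*

Since $\sigma^2/s^2=1-q_r(\lambda)/(r+1+\lambda)$, this answers the two questions left open by CGZ.

1. For $\gamma=1$ and every $r$, the limit of $W/\hat s$ is normal with variance $1-1/(e\,r!\,(r+2))$. Thus the Normal CI, $T\pm z\hat s/n$, is conservative. In particular, the standard normal limit that CGZ state for $r=0$ and $\gamma=1$ requires $\hat\sigma$ in place of $\hat s$.
2. For $r=0$ and $\gamma>1$, normality holds exactly when $\gamma<2$. In that range $W/\hat s\to0$ in probability, which explains the nearly complete coverage in their simulations.

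For $K=n$ the variable $W$ is integer valued, so the rate $1/\sigma$ cannot be improved.

This family also shows the need for a correction. Take $r=0$ and $Ke^{-n/K}\to c>0$. The number of unseen letters among the $K$ converges in law to $Y_c\sim\mathrm{Pois}(c)$ (Feller, 1968, Section IV.2). By Lemma 1, $N_1/\lambda\to c$ and $2N_2/\lambda^2\to c$ in probability. Hence $W/\hat s\xrightarrow{d}(c-Y_c)/\sqrt c$. For $c=0.17$, the 95% Normal CI has limiting coverage $e^{-0.17}\approx0.84$. So does the Heuristic CI, which equals the Normal CI once $\hat s$ exceeds a fixed cutoff.

### Geometric Distribution

Let $p_\ell=(e^{1/a_n}-1)e^{-\ell/a_n}$ for $\ell\ge1$.

**Proposition 2.**

1. *For $a_n\ge1$, we have $\sigma^2\asymp\min\{a_n,\ n^{\bar r+1}/a_n^{\bar r}\}$ and $\rho\le C/\sigma$.*
2. *We have $W/\hat\sigma\xrightarrow{d}N(0,1)$ if and only if $a_n\to\infty$ and $a_n=o(n^{1+1/\bar r})$. In that case $\mathcal I_n^*$ attains the normal width.*

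When $a_n\to\infty$ and $a_n=o(n)$, the proof gives $s^2=o(n)$. Thus this contains the normality result in Proposition 2 of CGZ. It also shows that normality fails for every fixed geometric distribution.

### Discrete Pareto Distribution

Let $p_\ell=\ell^{-a}-(\ell+1)^{-a}$ with $a>0$ fixed, and let constants depend on $a$. The number of letters with $\lambda_\ell\ge1$, the number with $\lambda_\ell\in[1,2]$, and $\sum_{\lambda_\ell<1}\lambda_\ell$ all have order $n^{1/(a+1)}$. Hence so do $\sigma^2$ and each fixed $m_j$, $j\ge1$. By (3), the error in Theorem 1 is $O(n^{-1/(2a+2)})$, and $\mathcal I_n^*$ attains the normal width.

## 5 Discussion

Condition (N) determines when the studentized error is asymptotically normal. Above the threshold $t_n$, the sample can confirm this condition. Below it, there are distributions satisfying (N) that cannot be distinguished from distributions whose error has a Poisson-type limit, and an honest interval must allow for both.

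The results are for fixed $r$. The constant $A$ can be traced through the proofs, but we have not computed or optimized it. We therefore make no claim that the Certified CI is short at moderate sample sizes. Finding a small admissible value of $A$ remains open, as does the exact optimal width below the threshold.

## Appendix A: Known Results

**(A1)** The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Pois}(np)$ is at most $p$ (Barbour and Hall, 1984).

**(A2)** For distinct letters, the indicators $1_{[y_\ell\le j]}$ have nonpositive covariance (Joag-Dev and Proschan, 1983).

**(A3)** For each $x$, the equation $f'(w)-wf(w)=1_{[w\le x]}-\Phi(x)$ has an absolutely continuous solution with $|f|\le1$, $|f'|\le1$ and
$$|(w+u)f(w+u)-wf(w)|\le(|w|+1)\min\{1,|u|\}$$
(Chen, Goldstein and Shao, 2011, Lemma 2.3).

**(A4)** Consider standardized sums of independent centered variables whose largest variance tends to zero. If the sums converge in law to $N(0,1)$, then Lindeberg's condition holds (Feller, 1971, Section XV.6).

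**(A5)** Let $Y_c\sim\mathrm{Pois}(c)$. As $c\to\infty$ through the integers, uniformly in integers $j\ge0$,
$$P(|Y_c-c|\le j)=2\Phi\big((j+\tfrac12)/\sqrt c\big)-1+o(c^{-1/2}).$$
This is the lattice Edgeworth expansion at two symmetric midpoints, where the skewness terms cancel (Feller, 1971, Section XVI.4).

## Appendix B: Proofs

### B.1 Moment Bounds and a Stein Identity

**Lemma 1.** *Write $B_{j,\ell}=P(y_\ell=j)$.*

1. *We have $B_{j,\ell}\le e^jq_j(\lambda_\ell)$. For $j\ge1$, $|EN_j-m_j|\le1$. For $j\le r+1$, $\sum_\ell(1+\lambda_\ell)^2|B_{j,\ell}-q_j(\lambda_\ell)|\le C$.*
2. *If $a_\ell\ge0$ and $S=\sum_\ell a_\ell1_{[y_\ell=j]}$ is bounded, then $\operatorname{Var}S\le4(j+1)\sum_\ell a_\ell^2B_{j,\ell}$.*

*Proof.* Drop the index $\ell$. For $j\le n$,
$$B_j=\frac{\lambda^j}{j!}(1-p)^{n-j}\prod_{i<j}(1-i/n).$$
This gives the first bound, and (A1) gives the second. Let $j\le r+1$. Replacing the product by one costs at most $Cp\lambda^{j-1}e^{-\lambda}$, and nothing if $j=0$. From $0\le e^{-p}-(1-p)\le p^2/2$ we get $|(1-p)^{n-j}-e^{-\lambda}|\le Cp(1+\lambda)e^{-\lambda}$. Thus $(1+\lambda)^2|B_j-q_j(\lambda)|\le Cp$, and summing gives the third bound.

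For Part 2, the Efron–Stein inequality gives
$$\operatorname{Var}1_{[y\le j]}\le np\,P(\mathrm{Bin}(n-1,p)=j)=(j+1)B_{j+1}.$$
If $B_{j+1}>B_j$, unimodality gives $P(y\le j)\le(j+1)B_j$. So the variance is always at most $(j+1)\min\{B_j,B_{j+1}\}$. Write $1_{[y=j]}=1_{[y\le j]}-1_{[y\le j-1]}$ and apply (A2) to each of the two resulting sums. This proves the claim for finitely many letters, and bounded convergence extends it. ∎

Draw one more observation $X_{n+1}$. Let $J$ be the count of that letter in the original sample, and let $\lambda_*=np_{X_{n+1}}$. We have
$$W=\sum_\ell\big((r+1)1_{[y_\ell=r+1]}-\lambda_\ell1_{[y_\ell=r]}\big). \tag{4}$$
Let $W^+$ be this sum evaluated at the new counts, with the same $\lambda_\ell$. Then
$$
\Delta:=W^+-W=(r+1+\lambda_*)1_{[J=r]}-\lambda_*1_{[J=r-1]}-(r+1)1_{[J=r+1]} .
$$
Put $R=(1+\lambda_*)1_{[J=r]}-\lambda_*1_{[J=r-1]}$. Then $|R|\le|\Delta|$, and Lemma 1 gives $E\Delta^2\le C\sum_\ell p_\ell=C$.

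For $u\ge0$, let $S_j(u)=\sum_\ell\lambda_\ell1_{[y_\ell=j,\ \lambda_\ell\ge u]}$. Define $\hat\tau=(1-\pi)\hat\tau_++\pi\hat\tau_-$, where
$$
\hat\tau_+(t)=S_r\big((t-r-1)_+\big)1_{[t>0]},\qquad \hat\tau_-(t)=S_{r-1}(|t|)1_{[t<0]}+S_{r+1}(0)1_{[-r-1\le t<0]} .
$$
Define $\tau_\pm$ by replacing each $1_{[y_\ell=j]}$ with $q_j(\lambda_\ell)$, and let $\tau=(1-\beta)\tau_++\beta\tau_-$. The identity $\lambda q_{j-1}(\lambda)=jq_j(\lambda)$ gives
$$
\int\tau_+=(r+1)n\beta+Q,\qquad\int\tau_-=rn\beta+Q,\qquad\int\tau=\sigma^2. \tag{5}
$$

**Lemma 2.**

1. *For Lipschitz $F$,*
$$E[W^+F(W^+)]=E\int F'(W+t)\hat\tau(t)\,dt+E[RF(W^+)].$$
2. *The variables $W$, $n\pi-n\beta$, $\hat s^2-s^2$ and $\hat\sigma^2-\sigma^2$ have second moments at most $C(\sigma^2+1)$. Also, $E(\hat\sigma-\sigma)^2\le C$.*

*Proof.* In $W^+$, the terms with coefficient $r+1$ count the observations whose letter occurs exactly $r$ times among the other $n$. By exchangeability, their sum may be replaced by $(n+1)1_{[J=r]}$ in the first factor of $E[W^+F(W^+)]$. The remaining terms sum to $-n\pi+\lambda_*1_{[J=r]}-\lambda_*1_{[J=r-1]}$. Hence
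$$E[W^+F(W^+)]=E\big[\big(n(1_{[J=r]}-\pi)+R\big)F(W^+)\big].$$
Given the original sample, $1_{[J=r]}$ has mean $\pi$. We may therefore replace $F(W^+)$ by $F(W+\Delta)-F(W)$ in the first term. Summing over the values of $X_{n+1}$ gives Part 1.

By Lemma 1, $|E(n\pi)-n\beta|\le C$ and $E(n\pi-n\beta)^2\le C(Q+1)$. Next,
$$\int\hat\tau\le n\pi(1-\pi)+rn\pi+\sum_\ell\lambda_\ell^21_{[y_\ell=r]}+\int\hat\tau_- .$$
By concavity, the first term has mean at most $n\beta(1-\beta)+C$. The others have mean at most $C(rn\beta+Q)$. Taking $F(w)=w$ in Part 1 gives $\|W^+\|_2^2\le C(\sigma^2+1)+C\|W^+\|_2$. Thus $EW^2\le C(\sigma^2+1)$.

The same bound holds for the second moment of $(r+1)(N_{r+1}-m_{r+1})=W+n\pi-n\beta$. By Lemma 1, it also holds for $N_{r+2}-m_{r+2}$. Since $u(1-u/n)$ is 1-Lipschitz on $[0,n]$, the bounds for $\hat s^2$ and $\hat\sigma^2$ follow. For the last claim, use $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma$ if $\sigma\ge1$, and $(\hat\sigma-\sigma)^2\le|\hat\sigma^2-\sigma^2|$ otherwise. ∎

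### B.2 Proof of Theorem 1

We will use the identity
$$L=\sigma^{-2}\sum_\ell\lambda_\ell^2q_r(\lambda_\ell)\min\{1,\lambda_\ell/\sigma\}. \tag{6}$$

**Part 1.** We may assume $\sigma\ge1$. We first show that
$$E\int|\hat\tau-\tau|\le C\sigma^2\rho. \tag{7}$$
Write
$$\hat\tau-\tau=(1-\pi)(\hat\tau_+-\tau_+)+\pi(\hat\tau_--\tau_-)+(\pi-\beta)(\tau_--\tau_+).$$
Since $\int\tau_\pm\le Cn$, the last term contributes at most $C\sigma$ by Lemma 2. By Lemma 1, $\int|E\hat\tau_\pm-\tau_\pm|\le C$. With $d_j(u)=E|S_j(u)-ES_j(u)|$, the left side of (7) is therefore at most
$$C\sigma+(r+1)\big(d_r(0)+d_{r+1}(0)\big)+\int_0^\infty\big(d_r(u)+d_{r-1}(u)\big)du .$$

Let $j\in\{r-1,r\}$. We have $\sum_\ell\lambda_\ell^2q_j(\lambda_\ell)\le\sigma^2$ by (1), and $q_j(\lambda)\le Cq_r(\lambda)$ for $\lambda\ge1$. Lemma 1 then gives $d_j(u)\le C\sigma$ for all $u$, and $d_j(u)\le C\sigma\sqrt{\Lambda(u/\sigma)}$ for $u\ge1$. Also, $\int_\sigma^\infty d_j\le2\int_\sigma^\infty ES_j\le C\sigma^2\Lambda(1)$. Thus $\int_0^\infty d_j\le C\sigma^2\rho$.

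For $d_{r+1}(0)$, use the variance bound on letters with $\lambda_\ell<\sigma$ and the first moment on the others. By (6),
$$d_{r+1}(0)\le C(\sigma^3L)^{1/2}+C\sigma^2L\le C\sigma^2\rho.$$
This proves (7).

Let $Z=W/\sigma$ and $Z^+=W^+/\sigma$. By (5), we can take $U$ independent of the observations such that $\sigma U$ has density $\tau/\sigma^2$. Put $\delta=E\min\{1,|U|\}$. Only letters with $\lambda_\ell>1$ contribute to $\tau$ on $|t|>r+2$. Each contributes mass at most $C\lambda_\ell^2q_r(\lambda_\ell)$, supported on $|t|\le(r+2)\lambda_\ell$. Hence $\delta\le C(\sigma^{-1}+L)\le C\rho$.

Take $f$ from (A3) and apply Lemma 2 to $F(w)=f(w/\sigma)/\sigma$. By (7),
$$|E[Z^+f(Z^+)]-Ef'(Z+U)|\le C\rho.$$
By (A3), $EZ^2\le C$ and $E\Delta^2\le C$, we have
$$|E[Z^+f(Z^+)-Zf(Z)]|\le C/\sigma,\qquad|E[(Z+U)f(Z+U)-Zf(Z)]|\le C\delta .$$
Therefore $D:=\sup_x|P(Z+U\le x)-\Phi(x)|\le C\rho$.

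It remains to remove $U$. If $\delta\ge1/2$, there is nothing to prove. Otherwise $P(|U|\le2\delta)\ge1/2$ by Markov's inequality. By independence, for any $a$ and $u\ge0$,
$$P(a\le Z\le a+u)\le2P(a-2\delta\le Z+U\le a+u+2\delta)\le u+4\delta+4D.$$
Conditioning on $U$ gives
$$|P(Z\le x)-P(Z+U\le x)|\le E\min\{1,|U|+4\delta+4D\}\le5\delta+4D.$$
This proves Part 1.

**Part 2, sufficiency.** Under (N), Lemma 2 gives $\hat\sigma/\sigma\to1$ and $\hat s/s\to1$ in probability, so Part 1 gives normality. For every $\epsilon>0$,
$$\sigma^2\le(r+1+\epsilon\sigma)n\beta+\sigma^2\Lambda(\epsilon),$$
and hence $n\beta/\sigma\to\infty$. Both $nT$ and $n\pi$ equal $n\beta+O_P(\sigma)$, so $T/\pi\to1$ in probability.

**Part 2, necessity.** Suppose that $W/\hat\sigma\xrightarrow{d}N(0,1)$, but that $\rho$ stays away from zero along a subsequence. Normality implies $P(\hat\sigma=0)\to0$. Since $\Lambda(\epsilon)\le Cn\sigma^{-2}e^{-\epsilon\sigma/2}$, we have $\sigma=O(\log n)$ on the subsequence. Passing to a further subsequence, assume that $\sigma$ is bounded or tends to infinity, and that one of the following cases holds throughout.

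*Case 1: $\beta\ge1/2$.* Then $r=0$, since $q_r\le1/e$ for $r\ge1$. Also,
$$\sum_\ell\lambda_\ell(1-e^{-\lambda_\ell})=n(1-\beta)\le2\sigma^2.$$
If $\sigma\to\infty$, then $\Lambda(\epsilon)\le2\sup_{\lambda\ge\epsilon\sigma}\lambda/(e^\lambda-1)\to0$, a contradiction.

If $\sigma$ is bounded, then so is $\max_\ell\lambda_\ell$, and $\sum_\ell\lambda_\ell^2\le B$ for some constant $B$. Let $D_i$ be the event that $X_1,\dots,X_i$ are distinct. The probability $P(D_i\mid X_1=\ell)$ is $(i-1)!$ times an elementary symmetric function of the probabilities other than $p_\ell$. It is therefore nonincreasing in $p_\ell$ as $\ell$ varies. Chebyshev's association inequality gives
$$P(D_{i+1}^c\mid D_i)=iE[p_{X_1}\mid D_i]\le i\sum_\ell p_\ell^2\le B/n.$$
Thus $P(\hat\sigma=0)\ge P(D_n)\ge(1-B/n)^n$ for large $n$, again a contradiction.

*Case 2: $\beta<1/2$.* Here $n\beta\le2\sigma^2=O(\log^2n)$, so $s^2-\sigma^2\to0$. As in Zhang and Zhang (2009), we pass to a Poisson sample size. Keep the $\lambda_\ell$ in (4) fixed, and increase the sample size from $m$ to $m+1$, where $|m-n|\le n^{2/3}$. The expected absolute changes in $W$, $N_{r+1}$ and $N_{r+2}$ are at most
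$$\frac Cn\sum_\ell\lambda_\ell^{r+1}(1+\lambda_\ell)^2e^{-mp_\ell}.$$
Letters with $\lambda_\ell\le\log^2n$ contribute $O(\beta\log^4n)$. There are at most $n$ others, and they contribute $o(1/n)$. The sum of these bounds over $m$ tends to zero. Hence replacing the sample size by an independent $\mathrm{Pois}(n)$ variable changes all three statistics by $o_P(1)$. After this replacement, the counts are independent $\mathrm{Pois}(\lambda_\ell)$ variables.

If $\sigma$ is bounded, then
$$P(N_{r+1}=N_{r+2}=0)=\prod_\ell\big(1-q_{r+1}(\lambda_\ell)-q_{r+2}(\lambda_\ell)\big)$$
stays away from zero, because each factor is at least $1-2/e$ and $m_{r+1}+m_{r+2}\le s^2$. This contradicts $P(\hat\sigma=0)\to0$.

If $\sigma\to\infty$, then $W/s\xrightarrow{d}N(0,1)$ by Lemma 2. The terms of (4) are now independent and centered, with uniformly bounded variances that sum to $s^2$. Apply (A4), after discarding a tail of negligible variance. It gives $\Lambda(\epsilon)\to0$ for every $\epsilon>0$, so $\rho\to0$, a contradiction. ∎

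### B.3 Proof of Theorem 2

**Lemma 3.** *Let $\sigma\ge1$ and $\eta=(L+\sigma^{-1/4})^{1/2}$. With probability at least $1-C\sigma^{-1/4}$, we have $|v-\sigma|\le\sqrt\sigma/2$ and*
$$
\eta^2/C\le\hat L\le C\min\big\{m_{r+3}\sigma^{-3}+\sigma^{-1/4},\ \ \eta^2\hat h/\sigma\big\}.
$$

*Proof.* By Lemma 2, the bound on $v$ fails with probability at most $C/\sigma$. When it holds, $\sigma/2\le v\le2\sigma$ and
$$\hat h\ge h_0:=\max\{1,\ 8\sqrt{\log n}\,(\log2\sigma)^{-3/2}\}.$$
We treat the three entries of (2) in turn. The first is at least $\eta^2/2$.

By Lemma 1 and Chebyshev's inequality, $|N_{r+3}-m_{r+3}|\le m_{r+3}/2+\sigma$ except with probability $C/\sigma$. The second entry is then of exact order $m_{r+3}\sigma^{-3}+\sigma^{-1/4}$. This is at least $\eta^2/C$, since (6) gives $L\le Cm_{r+3}\sigma^{-3}$.

For the third entry, let
$$g(u)=1-\frac{\sin\sqrt u}{\sqrt u}=\sum_{j\ge1}\frac{(-1)^{j-1}u^j}{(2j+1)!},\qquad G(h)=\sum_\ell\lambda_\ell^2q_r(\lambda_\ell)g(\lambda_\ell/h).$$
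The function $g$ is continuous and positive on $(0,\infty)$. It is asymptotic to $u/6$ at zero and tends to one at infinity. Thus $g(u)\asymp\min\{1,u\}$, and (6) gives
$$G(h)\le C\sigma^2L,\qquad L\le C\,\frac h\sigma\,\frac{G(h)}{\sigma^2}\qquad\text{for }h\ge\sigma/2. \tag{8}$$

Expanding $g$ shows that $G(h)$ is $\hat G(h)$ with each $N_i$ replaced by $m_i$. The expansion converges absolutely, since $m_i\le n$. By Lemma 1,
$$E|N_i-m_i|\le3\sqrt{(i+1)(m_i+1)}.$$
At most $n$ letters have $\lambda_\ell>2\log n$, and for these $q_i(\lambda_\ell)\le2^ie^{-\lambda_\ell/2}\le2^i/n$. For the others, $q_{r+2+j}(\lambda_\ell)\le q_{r+2}(\lambda_\ell)(2\log n)^j/j!$. Hence
$$m_{r+2+j}\le\sigma^2(2\log n)^j/j!+2^{r+2+j}.$$
Also, $(2j+1)!\ge4^j(j!)^2$ implies $\sqrt{r+3+j}\,(r+2+j)!/(2j+1)!\le C/j!$.

Put $\vartheta=\sqrt{2\log n}/h_0$. Bounding the series term by term, and using $\sum a_j^{3/2}\le(\sum a_j)^{3/2}$ for $a_j\ge0$, we get
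$$
E\sup_{h\ge h_0}|\hat G(h)-G(h)|\le C+C\sigma\sum_{j\ge1}\frac{\vartheta^j}{(j!)^{3/2}}\le C\sigma\exp\big(\tfrac32\vartheta^{2/3}\big)\le C\sigma^{3/2}.
$$
The last step uses $\vartheta^{2/3}\le32^{-1/3}\log2\sigma\le\frac13\log2\sigma$. By Markov's inequality, the supremum is at most $\sigma^{7/4}$ except with probability $C\sigma^{-1/4}$. By (8), the third entry then lies between $\eta^2/C$ and $C\eta^2\hat h/\sigma$. ∎

**Part 1.** The bound on the expected width follows from $\hat L\le1$ and Lemma 2.

For coverage, first let $\sigma\ge1$. On the event of Lemma 3, $v/\sigma\ge\max\{1-\eta,1/2\}$. So the radius is at least $(z+A'\eta)\sigma/n$, where $A'=A/C-z$. We take $A$ large enough that $A'>0$. Then
$$P(\pi\notin\mathcal I_n^*)\le P\big(|W|>(z+A'\eta)\sigma\big)+C\sigma^{-1/4}.$$
Since $\rho\le2\eta$, Theorem 1 and Chebyshev's inequality give, respectively,
$$P(\pi\notin\mathcal I_n^*)\le\alpha-2\phi(z+1)\min\{A'\eta,1\}+C_1\eta, \tag{9}$$
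$$P(\pi\notin\mathcal I_n^*)\le C_2(A'\eta)^{-2}+C_2\sigma^{-1/4}. \tag{10}$$
Here $C_1$ and $C_2$ depend only on $r$. Put $\eta_0=2\phi(z+1)/C_1$, and choose $\sigma_0\ge1$ with $C_2\sigma_0^{-1/4}\le\alpha/2$. There are three cases.

1. If $\sigma\ge\sigma_0$ and $\eta\le\eta_0$, then (9) is at most $\alpha$ once $A'\ge1/\eta_0$.
2. If $\sigma\ge\sigma_0$ and $\eta>\eta_0$, then (10) is at most $\alpha$ once $(A'\eta_0)^2\ge2C_2/\alpha$.
3. If $\sigma<\sigma_0$, we use the deterministic bound $\hat L\ge v^{-1/4}$, which makes the radius at least $A/n$. By Lemma 2, the error probability is at most $C(\sigma_0^2+1)/A^2$.

A single large $A=A(r,\alpha)$ works in all three cases.

**Part 2.** Under (N), $\eta\to0$ and $v/\sigma\to1$ in probability. If $\liminf\sigma/t_n>0$, then eventually $\log\sigma\ge\frac13\log\log n$. It follows that $\sqrt{\log n}=O(\sigma(\log\sigma)^{3/2})$, and so $\hat h/\sigma=O_P(1)$. Under either hypothesis, Lemma 3 now gives $\hat L\to0$ in probability. ∎

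### B.4 Proof of Theorem 3

We construct two priors on $\mathcal P$ that give nearly the same law for the sample. The error is asymptotically normal under the first and of Poisson type under the second. Under both, it is asymptotically independent of the sample.

Fix $c>0$, to be chosen in Step 5 in terms of $\alpha$ and $\kappa$. Constants may now depend on $c$. Restrict to large $n$ in a subsequence on which $b_n/t_n\to0$, and set
$$x=\sqrt{t_n\max\{b_n,1\}},\qquad H=\tfrac14\log n,\qquad K=\lceil\sqrt n\,\rceil,\qquad k=\lceil5\log x\rceil,\qquad M=\frac{\sqrt H}{e\,x\,k^{3/2}}.$$
Then $x\to\infty$, $x/b_n\to\infty$ and $x/t_n\to0$. The last limit implies $M\to\infty$, and this is where the threshold enters.

**Step 1: matching moments.** Let $d=r+4$ and $\theta=x^{1/d}$. Define the nodes
$$u_i=\theta^i\quad(1\le i\le d),\qquad u_{d+i}=Mxi^2\quad(1\le i\le k).$$
Thus $u_d=x$, and the largest node is $u_*=\sqrt{Hk}/e=o(\log n)$. Let $w_i$ be proportional to $1/\prod_{j\ne i}(u_i-u_j)$. Put $\omega_i=w_iu_i^{r+2}/(c\,r!\,x^2)$, and choose the constant of proportionality so that $\omega_d=1$. A divided difference on $d+k$ nodes annihilates polynomials of degree at most $d+k-2$, so
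$$\sum_iw_iu_i^j=0\qquad(0\le j\le r+k+2). \tag{11}$$
We claim that
$$\omega_{d-1}\to-1,\qquad\sum_{i\notin\{d-1,d\}}|\omega_i|\to0. \tag{12}$$

First let $i\le d-2$. In $|w_i/w_d|$, each node beyond $u_d$ contributes a factor at most one. For $\theta\ge2$ we obtain
$$|\omega_i|\le\Big(\frac{u_i}x\Big)^{d-2}\frac{2^dx^{d-1}}{u_i^{i-1}\prod_{j=i+1}^du_j}=2^d\prod_{j=i+1}^{d-1}\frac{u_i}{u_j}\le\frac{2^d}\theta .$$
Next, for $1\le i\le k$, with $m$ ranging over $1,\dots,k$,
$$\Big|\frac{w_{d+i}}{w_d}\Big|=\prod_{j<d}\frac{x-u_j}{u_{d+i}-u_j}\prod_{m\ne i}\frac{u_{d+m}-x}{|u_{d+m}-u_{d+i}|}\le\Big(\frac x{u_{d+i}}\Big)^{d-1}\prod_{m\ne i}\frac{m^2}{|m^2-i^2|}.$$
The last product equals $2(k!)^2/((k-i)!(k+i)!)$, which is at most $2$. Thus $|\omega_{d+i}|\le2/(Mi^2)$. This proves the second limit in (12). The first follows because (11) gives $\sum_i\omega_i=0$.

**Step 2: the priors.** Let $w_i^+$ and $w_i^-$ be the positive and negative parts of $w_i$, and let $\delta_u$ be the unit mass at $u$. Define
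$$\nu_*=\frac{x^2}\theta\delta_1+\frac{e^H}{H^{r+2}}\delta_H,\qquad\nu_0=\nu_*+\sum_iw_i^-e^{u_i}\delta_{u_i},\qquad\nu_1=\nu_*+\sum_iw_i^+e^{u_i}\delta_{u_i}.$$
By (12), $\sum_i|w_i|\le\sum_i|w_i|u_i^{r+2}\le Cx^2$. So each $\nu_a$, $a\in\{0,1\}$, has mass $O(x^2e^H)=o(K)$. Add an atom at zero to make its mass exactly $K$. By (12), in total variation,
$$
\frac{\lambda^2q_r(\lambda)\,\nu_0(d\lambda)}{cx^2}=\delta_{x/\theta}+o(1),\qquad\frac{\lambda^2q_r(\lambda)\,\nu_1(d\lambda)}{cx^2}=\delta_x+o(1). \tag{13}
$$
Every positive atom other than $1$ is located at or above $\theta$. Hence
$$\int\lambda q_r(\lambda)\,\nu_a(d\lambda)\le Cx^2/\theta. \tag{14}$$

Under prior $a$, draw $\lambda_1,\dots,\lambda_K$ independently from $\nu_a/K$ and set $p_\ell=\lambda_\ell/n$. These letters have total mass at most $KH/n\to0$. Give the remaining mass to one further letter. Its contribution to $s^2$ is $o(1)$, and its contribution to $W$ is zero with probability tending to one.

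Consider prior $0$. Up to $o(1)$, $Q$ is a sum of independent, nonnegative, uniformly bounded terms, and its mean is $(c+o(1))x^2$. So $Q/(cx^2)\to1$ in probability. By (13), (14) and Markov's inequality, both $n\beta$ and $\sum_{\lambda_\ell>x/\theta}\lambda_\ell^2q_r(\lambda_\ell)$ are $o_P(x^2)$. Therefore there are sets $\mathcal G_n$ of distributions, with prior probability tending to one, on which
$$\sigma/(\sqrt c\,x)\to1,\qquad s/\sigma\to1,\qquad\rho\to0$$
uniformly. Every sequence chosen from these sets satisfies (N) and $s^2/n\to0$, and eventually $\sigma\ge b_n$.

Suppose that the conclusion of the theorem fails. Then $\sup_{\mathcal G_n}P(n|\mathcal I_n|>(\kappa+\epsilon)\sigma)\to0$ for every $\epsilon>0$. So, under prior $0$, the interval $\mathcal J_n=n(T-\mathcal I_n)/(\sqrt c\,x)$ satisfies
$$|\mathcal J_n|\le\kappa+o_P(1). \tag{15}$$
The coverage event is $W/(\sqrt c\,x)\in\mathcal J_n$. By honesty, it has probability at least $1-\alpha-o(1)$ under each prior.

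**Step 3: the samples are indistinguishable.** Apply (A1) to $y_1+\dots+y_K$, given the $\lambda_\ell$. At a total variation cost of at most $KH/n$, we may take $y_1,\dots,y_K$ to be conditionally independent $\mathrm{Pois}(\lambda_\ell)$ variables. We do so from now on. Given the counts, the order of the sample is uniform. Thus $\mathcal J_n$ is a function of these counts and of independent randomization. Define it arbitrarily when their sum exceeds $n$.

Under prior $a$, the counts are independent with $P(y_\ell=j)=M_j^a/K$, where $M_j^a=\int q_j\,d\nu_a$. The chi-squared divergence between the two joint laws is therefore at most $e^\chi-1$, where
$$\chi=\sum_{j\ge0}\frac{(M_j^1-M_j^0)^2}{M_j^0}.$$
For $j=0$, we have $M_0^0\ge K/2$ and $|M_0^1-M_0^0|\le Cx^2e^{u_*}=n^{o(1)}$. So this term tends to zero.

For $j\ge1$, we have $M_j^1-M_j^0=\sum_iw_iu_i^j/j!$. By (11), this vanishes when $j\le r+k+2$. For larger $j$, its absolute value is at most $Cx^2u_*^{j-r-2}/j!$, while the atom at $H$ gives $M_j^0\ge H^{j-r-2}/j!$. Since $u_*^2/H=k/e^2$,
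$$\chi\le o(1)+Cx^4\sum_{i>k}\frac{(k/e^2)^i}{i!}\le o(1)+Cx^4e^{-k}\to0 .$$
Thus the total variation distance between the two laws of $\mathcal J_n$ tends to zero. In particular, (15) holds under both priors.

**Step 4: the error is asymptotically independent of the sample.** Fix $a$ and drop it from $M_j^a$. Let $N_r$ now count only letters among $1,\dots,K$. Given the counts, the $\lambda_\ell$ with $y_\ell=r$ are independent with law $q_r\,d\nu_a/M_r$. We may therefore represent $n\pi$ as $\sum_{i\le N_r}\zeta_i$. Here $\zeta_1,\zeta_2,\dots$ are independent with that law, and are independent of the counts and the randomization.

The atom at $1$ gives $M_r\ge q_r(1)x^2/\theta\to\infty$. By (14), $\mu:=E\zeta_1=(r+1)M_{r+1}/M_r$ is bounded. By (13), $M_rE\zeta_1^2\sim cx^2$. Write
$$W=\big[(r+1)N_{r+1}-\mu N_r\big]-\sum_{i\le N_r}(\zeta_i-\mu).$$
The bracket has mean zero and variance $(r+1)M_{r+1}(r+1+\mu)=o(x^2)$. Replacing $N_r$ by $\lfloor M_r\rfloor$ in the sum causes a mean square error of at most $(\sqrt{M_r}+1)E\zeta_1^2=o(x^2)$. Hence
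$$\frac W{\sqrt c\,x}=V_n+o_P(1),\qquad V_n=-\frac1{\sqrt c\,x}\sum_{i\le\lfloor M_r\rfloor}(\zeta_i-\mu),$$
and $V_n$ is independent of $\mathcal J_n$.

For real $t$, put $t'=t/(\sqrt c\,x)$. Then $Ee^{-it'\zeta_1}=1-it'\mu+\psi_n/M_r$, where
$$\psi_n=\int(e^{-it'\lambda}-1+it'\lambda)\,q_r(\lambda)\,\nu_a(d\lambda).$$
By (14), $M_r|Ee^{-it'\zeta_1}-1|^2\le M_r(t'\mu)^2\to0$. Thus $Ee^{itV_n}=\exp(\psi_n+o(1))$. The function $cx^2\lambda^{-2}(e^{-it'\lambda}-1+it'\lambda)$ is bounded in modulus by $t^2/2$. So (13) gives $\psi_n\to-t^2/2$ under prior $0$, and $\psi_n\to c(e^{-it/\sqrt c}-1+it/\sqrt c)$ under prior $1$. The respective limits of $V_n$ are
$$V^0\sim N(0,1),\qquad V^1=(c-Y_c)/\sqrt c,\quad Y_c\sim\mathrm{Pois}(c).$$

**Step 5: the contradiction.** Along a subsequence, the midpoint of $\mathcal J_n$ converges in law to a variable $\xi$ in $[-\infty,\infty]$. By Step 3, the limit law is the same under both priors. Honesty, (15), Step 4 and the portmanteau theorem give
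$$P(|V^a-\xi|\le\kappa/2)\ge1-\alpha\qquad(a=0,1), \tag{16}$$
with $\xi$ independent of $V^a$.

Suppose that $\kappa=2z$. The only closed interval of length $2z$ with standard normal probability at least $1-\alpha$ is $[-z,z]$. So (16) with $a=0$ forces $\xi=0$ almost surely. Then (16) with $a=1$ says that $P(|Y_c-c|\le z\sqrt c)\ge1-\alpha$. Take $c=\lfloor(j+3/4)^2/z^2\rfloor$ for an integer $j$. As $j\to\infty$, we have $z\sqrt c=j+3/4+o(1)$, and (A5) gives
$$P(|Y_c-c|\le z\sqrt c)=1-\alpha-\frac{\phi(z)}{2\sqrt c}+o(c^{-1/2}).$$
A sufficiently large fixed $j$ yields a contradiction.

Finally, suppose that $\alpha\le1/2$ and $\kappa<(-\log(1-\alpha))^{-1/2}$. Choose $c$ with $-\log(1-\alpha)<c<\min\{1,\kappa^{-2}\}$. The atoms of $V^1$ are more than $\kappa$ apart, and each has mass at most $e^{-c}<1-\alpha$. This contradicts (16) with $a=1$. ∎

### B.5 Proofs of Propositions 1 and 2

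**Proposition 1.** We have $\Lambda(\epsilon)=0$ for $\epsilon>\lambda/\sigma$, which gives the bound on $\rho$. Also, $m_{r+3}\le\lambda\sigma^2$. Thus $\sigma/(1+\lambda)\to\infty$ implies both (N) and $m_{r+3}/\sigma^3\to0$. Conversely, suppose that $\sigma\to\infty$ and $\lambda\ge\epsilon\sigma$ along a subsequence. Then $\Lambda(\epsilon)=\lambda/(r+1+\lambda-q_r(\lambda))\to1$, so (N) fails. Theorems 1 and 2 give the general claims. For $K=\lfloor n^\gamma\rfloor$, we have $\sigma\to0$ if $\gamma<1$, and $\sigma^2\asymp n^{1+\bar r(1-\gamma)}$ if $\gamma\ge1$. ∎

**Proposition 2.** Write $a=a_n$. For each integer $i\ge0$, the interval $(\lambda_1e^{-i-1},\lambda_1e^{-i}]$ contains between $\lfloor a\rfloor$ and $\lceil a\rceil$ of the $\lambda_\ell$. Summing over these intervals shows that $s=O(1)$ when $a<1$. When $a\ge1$, we have $\lambda_1\asymp n/a$, and the same summation gives
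$$m_j\asymp a\min\{1,n/a\}^j\qquad(1\le j\le r+5).$$
For $r\ge1$, (1) gives $\sigma^2\asymp m_{r+1}+m_{r+2}$. For $r=0$, it gives
$$2m_2\le\sigma^2\le2m_2+\min\Big\{m_1,\sum_\ell\lambda_\ell^2\Big\},$$
where $\sum_\ell\lambda_\ell^2\le Cn^2/a$. In both cases $\sigma^2\asymp a\min\{1,n/a\}^{\bar r+1}$, and hence $m_{r+5}\le C\sigma^2$. Now apply (3) and Theorems 1 and 2. ∎
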